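# Ordering the poles in the parallel rational Arnoldi algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel rational Arnoldi algorithm uses $m=dp$ poles in $d$ iterations of $p$ poles each, and the condition number of the basis being orthogonalized depends on how the poles are grouped. We determine how much a good ordering can achieve when the poles are finite and lie outside the numerical range of the matrix. We prove an explicit lower bound that holds for all orderings and all continuation pairs. An exchange algorithm, used with optimal continuation pairs, attains it up to a factor polynomial in $p$, the inverse separation of the poles, and a quantity $\gamma$ measuring superlinear convergence. For real matrices and real poles, the cyclic ordering achieves the optimal condition number raised to the power $2-1/d$, up to a factor $O(\gamma p)$. This exponent is sharp when $p>d$. Approximating the optimum within a polynomial factor is NP-hard, even for four processes and a symmetric tridiagonal Toeplitz matrix.

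**Key words.** rational Krylov, parallelization, pole ordering, condition number, Blaschke product

## 1. Introduction

Rational Krylov spaces are used for eigenvalue problems, model order reduction, and the approximation of matrix functions. Their orthonormal bases are usually computed by Ruhe's rational Arnoldi algorithm [10], which solves one shifted linear system per pole. With $p$ processes one can solve $p$ such systems at a time, so that $m=dp$ poles require only $d$ iterations. The drawback, observed by Skoogh [11], is a possible loss of stability: the solutions form a nonorthogonal basis $W$ that may be too ill-conditioned for the Gram–Schmidt procedure.

Berljafa and Güttel [3] identified the free parameters of the algorithm, called continuation pairs, and proposed to optimize them locally on each process. They left open how well conditioned $W$ can be made when $p>1$, and in which order the poles should be used. For the ordering they suggested keeping simultaneously used poles far apart. More recently, Lund and Schweitzer [9] compared the stability of two ways of expanding an extended Krylov space, where only the poles $0$ and $\infty$ occur. Lower bounds on the condition number of a single Cauchy-like matrix are available in terms of Zolotarev numbers; see Beckermann and Townsend [2]. To our knowledge, the choice of the ordering has not been analyzed.

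We carry out this analysis for finite poles outside a compact convex set containing the numerical range, working in exact arithmetic. Let $\kappa_*$ be the infimum of the condition number of $W$ over all orderings, continuation pairs, and column scalings. From the pseudohyperbolic distances between the poles we form two numbers. The first, $L$, is the $d$th root of a product of reciprocal distances. The second, $r$, is the smallest radius of a disc around a pole that contains $d+1$ poles. Our main result is

$$\tfrac15\max\{L,\,r^{-1}\}\;\le\;\kappa_*\;\le\;750\,\gamma\,p^4\,L\,r^{-2}.\tag{1.1}$$

The upper bound is achieved by an exchange algorithm that does not access the matrix. The factor $\gamma$ does not depend on the ordering, and it is bounded independently of $m$ under a Szegő-type condition. When $\gamma$ is bounded and the poles are distinct and polynomially separated, $d$ iterations therefore reduce the condition number of the fully parallel basis to its $d$th root and no further, up to polynomial factors (Corollary 4.5).

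Section 2 expresses the conditioning of a given ordering in terms of Blaschke products. Section 3 contains the lower bound, and section 4 treats the cyclic ordering and the exchange algorithm. In section 5 we show that our exponent for the cyclic ordering is sharp, that the optimum is NP-hard to approximate, and that $\gamma$ cannot be omitted. We close with some open questions in section 6.

## 2. The condition number of an ordering

Let $A\in\mathbb C^{N,N}$ and $b\in\mathbb C^N$, and let $m=dp$ with $d\ge1$ and $p\ge2$. We make the following assumptions throughout.

- The vectors $b,Ab,\dots,A^mb$ are linearly independent.
- The numerical range of $A$ lies in a compact convex set $E$ with more than one point.
- The poles $\xi_1,\dots,\xi_m$ lie in $\mathbb C\setminus E$, and no value occurs more than $d$ times.

Norms and condition numbers refer to the 2-norm. We write $[m]=\{1,\dots,m\}$, and abbreviate $I\cup\{j\}$ and $I\setminus\{j\}$ to $I+j$ and $I-j$.

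### 2.1. Orderings and continuation pairs

For $I\subseteq[m]$ let $q_I(\xi)=\prod_{i\in I}(\xi-\xi_i)$, and consider the rational Krylov space

$$\mathcal Q(I)=\{P(A)q_I(A)^{-1}b:\ \deg P\le|I|\}.$$

A vector in $\mathcal Q(I)$ determines the polynomial $P$, which we call its *numerator* over $q_I$. For $j\notin I$, the space $\mathcal Q(I)$ is the hyperplane in $\mathcal Q(I+j)$ on which the numerator vanishes at $\xi_j$. We denote by $u_j(I)$ the vector in $\mathcal Q(I+j)$ that is orthogonal to $\mathcal Q(I)$ and whose numerator equals $1$ at $\xi_j$.

An *ordering* $\mathcal S=(S_1,\dots,S_d)$ is a partition of $[m]$ into blocks of size $p$ such that the poles within each block are distinct. Put $I_k=S_1\cup\dots\cup S_{k-1}$. At iteration $k$, the parallel rational Arnoldi algorithm [3, section 4] holds an orthonormal basis $V$ of $\mathcal Q(I_k)$ and computes

$$w_j=(A-\xi_j)^{-1}(\theta_jA-\eta_j)Vt_j,\qquad j\in S_k .$$

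The continuation pair $(\eta_j/\theta_j,t_j)$ may be complex. It is *admissible* if $w_j\notin\mathcal Q(I_k)$, and *locally optimal* if in addition $w_j\perp\mathcal Q(I_k)$. The matrix $W$ consists of $b$ followed by the vectors $w_j$, block by block. We define

$$\kappa(\mathcal S)=\inf\kappa(WD),\qquad \kappa_*=\min_{\mathcal S}\kappa(\mathcal S),$$

where the infimum is over all admissible continuation pairs and all nonsingular diagonal matrices $D$. The first lemma shows that locally optimal pairs are optimal for the whole basis.

**Lemma 2.1.** *Let $U_k$ have the columns $u_j(I_k)$, $j\in S_k$. Then $\kappa(\mathcal S)=\max_k\inf_D\kappa(U_kD)$, and this value is obtained with locally optimal continuation pairs.*

*Proof.* The numerator of $u_j(I_k)$ over $q_{I_k\cup S_k}$ is nonzero at $\xi_j$ and zero at the other poles of $S_k$. Hence $U_k$ is a basis of the orthogonal complement of $\mathcal Q(I_k)$ in $\mathcal Q(I_k\cup S_k)$.

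For any admissible pair, the component of $w_j$ orthogonal to $\mathcal Q(I_k)$ is a nonzero multiple of $u_j(I_k)$. In the QR factorization of $WD$, the diagonal block of the triangular factor belonging to $S_k$ thus has the singular values of a column scaling of $U_k$. The condition number of a triangular matrix is at least that of any diagonal block. This proves the lower bound.

Conversely, every nonzero polynomial of degree at most $|I_k|+1$ factors as $(\theta\xi-\eta)P(\xi)$ with $\deg P\le|I_k|$. Hence $w_j=u_j(I_k)$ is a possible choice. Then $b$ and the $d$ blocks are mutually orthogonal, and rescaling $b$ and each scaled block to norm one gives the upper bound. ∎

### 2.2. Poles in the unit disc

Let $\varphi$ map $\overline{\mathbb C}\setminus E$ conformally onto the open unit disc $\mathbb D$, with $\lim_{\xi\to\infty}\xi\varphi(\xi)$ finite and positive. Put $z_j=\varphi(\xi_j)\ne0$. For $a,x\in\mathbb D$ and $j\in S\subseteq[m]$ let

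$$\chi_a(x)=\frac{x-a}{1-\bar ax},\qquad \rho(x,a)=|\chi_a(x)|,\qquad B_S=\prod_{i\in S}\chi_{z_i},\qquad \delta_j(S)=|B_{S-j}(z_j)|.$$

The pseudohyperbolic distance $\rho$ is invariant under automorphisms of $\mathbb D$. We write $\delta(\mathcal S)$ for the minimum of $\delta_j(S)$ over all blocks $S$ of $\mathcal S$ and all $j\in S$.

We use the following theorem of Beckermann and Reichel [1, section 2]. For $f$ analytic near $\overline{\mathbb D}$, the modified Faber transform

$$(\mathcal F_+f)(\xi)=f(0)+\frac1{2\pi \mathrm i}\int_\Gamma\frac{f(1/\varphi(\zeta))}{\zeta-\xi}\,d\zeta\qquad\text{satisfies}\qquad\|(\mathcal F_+f)(A)\|\le2\max_{\overline{\mathbb D}}|f|.\tag{2.1}$$

Here $\Gamma$ is a level curve of $|\varphi|$ sufficiently close to $E$, and $\xi$ lies inside $\Gamma$.

**Lemma 2.2.** *Let $G$ be a Blaschke product with zeros $a_1,\dots,a_n\neq0$, and let $\beta(\xi)=\prod_i(\xi-\varphi^{-1}(a_i))$. There is a rational function $R=\alpha/\beta$ with $\deg\alpha\le n$ such that $\|R(A)\|\le2$ and*

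$$|R(\xi)|\ge|G(\varphi(\xi))|^{-1}-3\qquad\text{whenever }\xi\notin E\text{ and }\beta(\xi)\ne0.$$

*Proof.* The function $f(w)=1/G(1/w)$ is a Blaschke product. Put $R=\mathcal F_+f$ and $h=1/(G\circ\varphi)$. By Cauchy's formula, $R$ is a constant plus the sum of the principal parts of $h$. Thus $R$ has the stated form, and $R-h$ is analytic on $\overline{\mathbb C}\setminus E$. Applying (2.1) to $A$ and to $1\times1$ matrices gives $\|R(A)\|\le2$ and $|R|\le2$ on $E$. Since $|h|\to1$ at the boundary of $E$, the maximum principle yields $|R-h|\le3$. ∎

For $j\notin I$ we introduce the positive numbers

$$\nu_j(I)=\|u_j(I)\|\prod_{i\in I}\frac{|\xi_j-\xi_i|}{\rho(z_j,z_i)},\qquad\qquad \gamma=\max_j\frac{\nu_j(\emptyset)}{\nu_j([m]-j)}.$$

If $\xi_i=\xi_j$, the quotient is read as its limit $(1-|z_j|^2)/|\varphi'(\xi_j)|$.

Let $I\subseteq J\subseteq[m]-j$. The numerator of $u_j(I)$ over $q_{J+j}$ takes the value $q_{J\setminus I}(\xi_j)$ at $\xi_j$. Therefore

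$$\operatorname{dist}(u_j(I),\mathcal Q(J))=|q_{J\setminus I}(\xi_j)|\,\|u_j(J)\|=|B_{J\setminus I}(z_j)|\,\frac{\nu_j(J)}{\nu_j(I)}\,\|u_j(I)\|.\tag{2.2}$$

Taking $I=\emptyset$ gives

$$\operatorname{dist}\big((A-\xi_j)^{-1}b,\mathcal Q(J)\big)=\nu_j(J)\,|B_J(z_j)|.\tag{2.3}$$

The factor $|B_J(z_j)|$ is the error reduction predicted from $E$ alone; cf. [1]. Thus $\gamma$ measures by how much the actual convergence exceeds this prediction.

**Lemma 2.3.** *If $I\subseteq J\subseteq[m]-j$, then $\nu_j(J)\le5\nu_j(I)$.*

*Proof.* Both sides are continuous in $\xi_j$, so we may assume that $\delta=|B_{J\setminus I}(z_j)|>0$. Write $u=u_j(I)$. By (2.2) we must show that $\operatorname{dist}(u,\mathcal Q(J))\le5\delta\|u\|$, which is clear if $\delta\ge1/5$.

Otherwise, apply Lemma 2.2 with $G=B_{J\setminus I}$, so that $\beta=q_{J\setminus I}$ and $|R(\xi_j)|\ge\delta^{-1}-3\ge2/(5\delta)$. The vector $R(A)u/R(\xi_j)$ lies in $\mathcal Q(J+j)$, and its numerator agrees with that of $u$ at $\xi_j$. It therefore belongs to $u+\mathcal Q(J)$, and its norm is at most $5\delta\|u\|$. ∎

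### 2.3. Two-sided bounds for a given ordering

The proof of the next lower bound adapts the rational function argument of [2, Theorem 2.1]. It is important that the point $x$ below is arbitrary, as we will test all blocks at the same point.

**Proposition 2.4.** *For every ordering $\mathcal S$, every block $S$ of $\mathcal S$, and every $x\in\mathbb D$,*

$$5\,\kappa(\mathcal S)\,\max_{j\in S}|B_{S-j}(x)|\ge1.\tag{2.4}$$

*Moreover,*

$$\frac1{5\,\delta(\mathcal S)}\le\kappa(\mathcal S)\le\frac{25\,\gamma\,p}{\delta(\mathcal S)}.\tag{2.5}$$

*Proof.* Let $S=S_k$ and $I=I_k$, and let $U$ be any column scaling of $U_k$. By continuity we may assume that $a=B_S(x)$ differs from $0$ and from $B_S(0)$. Then $G=(\chi_a\circ B_S)/\chi_x$ is a Blaschke product of degree $p-1$ with $G(0)\ne0$ and

$$|G(z_j)|=\frac{|a|}{\rho(x,z_j)}=|B_{S-j}(x)|>0,\qquad j\in S.$$

Take $R=\alpha/\beta$ from Lemma 2.2. Choose $y\in\mathbb C^p\setminus\{0\}$ such that $\beta$ divides the numerator $P$ of $Uy$ over $q_{I\cup S}$. This is possible because divisibility imposes only $p-1$ linear conditions. Then $R(A)Uy\in\mathcal Q(I\cup S)$, with numerator $RP$.

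Put $\Delta=\operatorname{diag}(R(\xi_j))_{j\in S}$. For $j\in S$, only the $j$th column of $U$ has a numerator that is nonzero at $\xi_j$. The numerators of $R(A)Uy$ and $U\Delta y$ thus agree at all poles of $S$, and the two vectors differ by an element of $\mathcal Q(I)$. Since $U\Delta y\perp\mathcal Q(I)$,

$$\|U\Delta y\|\le\|R(A)Uy\|\le2\|Uy\|.$$

Hence $\min_j|R(\xi_j)|\le2\kappa(U)$, and so $\min_j|G(z_j)|^{-1}\le2\kappa(U)+3\le5\kappa(U)$. With Lemma 2.1 this proves (2.4). Setting $x=z_j$ for $j\in S$ gives the lower bound in (2.5).

For the upper bound, scale the columns of $U$ to unit length, so that $\|U\|\le\sqrt p$. By (2.2) and Lemma 2.3, the distance of column $j$ from the span of the other columns is

$$\delta_j(S)\,\frac{\nu_j((I\cup S)-j)}{\nu_j(I)}\ge\delta_j(S)\,\frac{\nu_j([m]-j)}{25\,\nu_j(\emptyset)}\ge\frac{\delta(\mathcal S)}{25\gamma}.$$

The reciprocals of these distances are the row norms of the pseudoinverse $U^+$. Therefore $\|U^+\|\le25\gamma\sqrt p/\delta(\mathcal S)$. ∎

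### 2.4. The size of $\gamma$

We give two sufficient conditions for $\gamma$ to be moderate. Let $T_N$ be the $N\times N$ matrix with ones on the first sub- and superdiagonal and zeros elsewhere. Up to a shift, this is the discrete Laplacian in one dimension.

**Proposition 2.5.**

*(i) Let $g$ be a zero-free function in the Hardy space $H^2(\mathbb D)$. Suppose that $\|F(A)b\|\ge\|g\cdot(F\circ\varphi^{-1})\|_{L^2}$ for all $F=P/q_{[m]}$ with $\deg P\le m$, where $L^2$ refers to normalized arc length on $\partial\mathbb D$. Then*

$$\gamma\le\max_j\frac{\|(A-\xi_j)^{-1}b\|\sqrt{1-|z_j|^2}}{|\varphi'(\xi_j)\,g(z_j)|}.$$

*(ii) Let $A=T_N$, $b=e_1$, $E=[-2,2]$, and $N>m$, and let the poles be distinct. Put $z_0=0$ and $\delta_0=\min_{j}\prod_{i\ne j}\rho(z_i,z_j)$, where $0\le i,j\le m$. If $5(m+1)\max_j|z_j|^N\le\delta_0$, then $\gamma\le2$.*

*Proof.* (i) Write $u_j([m]-j)=F(A)b$. The function $H=gB_{[m]}\cdot(F\circ\varphi^{-1})$ belongs to $H^2(\mathbb D)$ and has norm at most $\|u_j([m]-j)\|$. Furthermore,

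$$|H(z_j)|=|g(z_j)|\,\frac{|\varphi'(\xi_j)|}{1-|z_j|^2}\prod_{i\ne j}\frac{\rho(z_j,z_i)}{|\xi_j-\xi_i|}.$$

The inequality $|H(z_j)|\sqrt{1-|z_j|^2}\le\|H\|_{L^2}$ gives $\nu_j([m]-j)\ge|\varphi'(\xi_j)g(z_j)|/\sqrt{1-|z_j|^2}$. By (2.3) we also have $\nu_j(\emptyset)\le\|(A-\xi_j)^{-1}b\|$.

(ii) Here $\xi_j=z_j+z_j^{-1}$. The vector $x(z)=(z^i-z^{2N-i})_{i=0}^{N-1}$ satisfies $x(0)=b$ and

$$(z+z^{-1}-T_N)\,x(z)=(z^{-1}-z^{2N+1})\,b.$$

We pad $x(z)$ with zeros and compare it with $k(z)=(z^i)_{i\ge0}\in\ell^2$, for which $\|x(z)-k(z)\|\le\sqrt2\,|z|^N\|k(z)\|$. Let $X$ and $K$ have the columns $x(z_j)/\|k(z_j)\|$ and $k(z_j)/\|k(z_j)\|$ for $0\le j\le m$.

By Cauchy's determinant formula, the distance of column $j$ of $K$ from the span of the columns in a set $J$ is $\prod_{i\in J}\rho(z_j,z_i)$. Hence $\sigma_{\min}(K)\ge\delta_0/\sqrt{m+1}$, and the hypothesis gives $\|X-K\|\le\sigma_{\min}(K)/3$. Thus $\frac23\|Ky\|\le\|Xy\|\le\frac43\|Ky\|$ for all $y$. By (2.3), $\nu_j(J)$ lies between $2/3$ and $4/3$ times a number independent of $J$. ∎

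For fixed $E$, $g$, and $\|b\|$, and for poles in a fixed compact subset of $\mathbb C\setminus E$, part (i) bounds $\gamma$ independently of $m$ and $N$.

## 3. A lower bound for all orderings

For each $j$, arrange the $m$ distances $\rho(z_j,z_i)$, $i\in[m]$, as $0=\rho_{j,1}\le\rho_{j,2}\le\dots\le\rho_{j,m}$. Define

$$L=\max_j\Big(\prod_{i=d+1}^m\rho_{j,i}\Big)^{-1/d},\qquad r=\min_j\rho_{j,d+1}.$$

Since no pole occurs more than $d$ times, we have $0<r<1<L<\infty$.

**Theorem 3.1.** *For every ordering, all admissible continuation pairs, and every nonsingular diagonal matrix $D$,*

$$\kappa(WD)\ge\tfrac15\max\{L,\,r^{-1}\}.$$

*Proof.* Fix $j$ and put $x=z_j$. From each block delete one point nearest to $x$. By (2.4), the product of $1/\rho(x,z_i)$ over the remaining points of any block is at most $5\kappa(\mathcal S)$.

Multiply these $d$ inequalities. Only $d$ points were deleted, so the resulting product is at least the product of the $m-d$ smallest reciprocal distances. Thus

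$$\prod_{i>d}\rho_{j,i}^{-1}\le(5\kappa(\mathcal S))^d.$$

Moreover, one of the $d+1$ points nearest to $x$ was not deleted. Since all factors exceed one, the inequality for its block gives $\rho_{j,d+1}^{-1}\le5\kappa(\mathcal S)$. Now maximize over $j$. ∎

## 4. Near-optimal orderings

By (2.5), it suffices to find orderings for which $\delta(\mathcal S)$ is large. This quantity does not depend on the sequence in which the blocks are processed.

### 4.1. The cyclic ordering

Suppose that $z_1,\dots,z_m$ lie on one circle or straight line and are numbered consecutively along it, up to a cyclic shift. This includes real poles sorted by size when $E$ is symmetric about the real axis. For real or Hermitian $A$, such an $E$ can be chosen whenever the poles lie outside the numerical range. It also includes poles on any circle or line when $E$ is a disc. The *cyclic ordering* $\mathcal S_{\rm cyc}$ has the blocks

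$$S_k=\{k,\ k+d,\ \dots,\ k+(p-1)d\}.$$

Each process thus receives $d$ neighboring poles, and all processes traverse their poles in the same direction.

**Theorem 4.1.** *If $z_1,\dots,z_m$ are numbered consecutively along a circle or line, then*

$$\kappa(\mathcal S_{\rm cyc})\le25\,\gamma\,p\,L\,r^{-(1-1/d)}\le25\,\gamma\,p\,(5\kappa_*)^{2-1/d}.$$

*Proof.* Let $j$ belong to the block $S$. For $0<t<1$ let $n(t)$ be the number of indices $i$ with $\rho(z_j,z_i)\le t$, and let $n_S(t)$ be the number of those in $S$. The set $\{x:\rho(z_j,x)\le t\}$ is a Euclidean disc, so it meets the circle or line in a connected set. The $n(t)$ indices are therefore consecutive modulo $m$. As $d$ divides $m$, we obtain $n_S(t)\le\lceil n(t)/d\rceil$.

If $n(t)\le d$, then $n_S(t)=1$. If $n(t)>d$, then $t\ge r$ and

$$n_S(t)-1\le\frac{n(t)-1}d=\frac{n(t)-d}d+1-\frac1d.$$

Consequently,

$$\log\frac1{\delta_j(S)}=\int_0^1(n_S(t)-1)\frac{dt}t\le\frac1d\int_0^1\max\{n(t)-d,0\}\frac{dt}t+\Big(1-\frac1d\Big)\log\frac1r.$$

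The last integral equals $\sum_{i>d}\log(1/\rho_{j,i})\le d\log L$. The two claims follow from (2.5) and Theorem 3.1. ∎

*Remark 4.2 (poles on a circle).* Let $E=\overline{\mathbb D}$ and $z_j=a\,e^{2\pi\mathrm ij/m}$ with $0<a<1$. Then $\delta(\mathcal S_{\rm cyc})=p\,a^{p-1}(1-a^2)/(1-a^{2p})$. In the ordering $\mathcal S_{\rm nat}$ whose blocks consist of consecutive poles, all distances within a block are at most $2\pi a/(d(1-a^2))$. By (2.5),

$$\kappa(\mathcal S_{\rm cyc})\le\frac{25\,\gamma\,a^{1-p}}{1-a^2},\qquad\text{whereas}\qquad\kappa(\mathcal S_{\rm nat})\ge\frac15\Big(\frac{d(1-a^2)}{2\pi a}\Big)^{p-1}.$$

For fixed $a$ and $p$ and bounded $\gamma$, the first quantity stays bounded as $m$ grows, while the second grows at least like $m^{p-1}$.

### 4.2. An exchange algorithm for arbitrary poles

Poles scattered in the plane have no natural numbering. In this case we increase the product

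$$\operatorname{vol}(\mathcal S)=\prod_{k=1}^d\ \prod_{i,j\in S_k,\ i<j}\rho(z_i,z_j)$$

by exchanges, in the manner of maximal volume methods for rank-revealing factorizations [7].

---

**Algorithm 4.1.** Ordering poles by exchanges.

**Input:** Points $z_1,\dots,z_m\in\mathbb D$, with $m=dp$, none occurring more than $d$ times.
**Output:** An ordering $\mathcal S_{\rm ex}$.

1. List equal points consecutively and deal the list cyclically to the $d$ blocks.
2. While there are blocks $S\ne T$ and indices $j\in S$, $i\in T$ with

$$|B_{S-j}(z_i)|\,|B_{T-i}(z_j)|>2\,\delta_j(S)\,\delta_i(T),\tag{4.1}$$

move $j$ to $T$ and $i$ to $S$.

---

Condition (4.1) says that the exchange more than doubles $\operatorname{vol}(\mathcal S)$. In particular, the poles within each block remain distinct. Let $\rho_{\min}$ be the smallest nonzero distance $\rho(z_i,z_j)$. Since $\rho_{\min}^{mp/2}\le\operatorname{vol}(\mathcal S)\le1$, there are at most $\frac12mp\log_2(1/\rho_{\min})$ exchanges. Each can be found in $O(m^2p)$ arithmetic operations.

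Although the algorithm monitors a single product, its output is balanced at every individual pole.

**Lemma 4.3.** *For all blocks $S\ne T$ of $\mathcal S_{\rm ex}$ and all $j\in S$, we have $|B_T(z_j)|\le2p\,\delta_j(S)$. Consequently,*

$$\delta_j(S)\ge\frac{\delta_j([m])^{1/d}}{2p}.\tag{4.2}$$

*Proof.* The function

$$f=\sum_{i\in T}B_{S-j}(z_i)\,\frac{B_{T-i}}{B_{T-i}(z_i)}$$

interpolates $B_{S-j}$ at the $p$ distinct points $z_i$, $i\in T$. If $|f|<1$ on $\partial\mathbb D$, then by Rouché's theorem $B_{S-j}-f$ would have only $p-1$ zeros in $\mathbb D$, a contradiction. Hence

$$\sum_{i\in T}\frac{|B_{S-j}(z_i)|}{\delta_i(T)}\ge1,$$

and some $i\in T$ satisfies $|B_{S-j}(z_i)|\ge\delta_i(T)/p$. As (4.1) fails for this $i$, we get $|B_T(z_j)|\le|B_{T-i}(z_j)|\le2p\,\delta_j(S)$. Finally, $\delta_j([m])=\delta_j(S)\prod_{T\ne S}|B_T(z_j)|\le(2p\,\delta_j(S))^d$. ∎

Inequality (4.2) is related to a lemma of Hoffman [8], proved with an argument of Mills in [5, Chapter X]. That lemma splits an interpolating sequence with separation constant $\delta$ into two sequences with constants at least $\delta^{1/2}$. It does not control the sizes of the parts, which here must all equal $p$.

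For repeated poles (4.2) is void, because $\delta_j([m])=0$. We overcome this by averaging over a small disc.

**Theorem 4.4.** *The output of Algorithm 4.1 satisfies*

$$\kappa(\mathcal S_{\rm ex})\le750\,\gamma\,p^4\,L\,r^{-2}\le750\,\gamma\,p^4\,(5\kappa_*)^3.$$

*Proof.* By (2.5) and Theorem 3.1 it suffices to prove that $1/\delta(\mathcal S_{\rm ex})\le30p^3L/r^2$. Fix $j\in[m]$. This claim and Lemma 4.3 involve only pseudohyperbolic distances, so after an automorphism of $\mathbb D$ we may assume that $z_j=0$.

Let $\langle\cdot\rangle$ denote the mean with respect to area over the open disc $\Omega=\{|x|<r\}$, and put $\tau=\frac12+\log(1/r)$. The mean of $\log\rho(x,a)$ over the circle $|x|=t$ is $\log\max\{t,|a|\}$. Hence

$$\langle-\log\rho(\cdot,a)\rangle\le\min\{\tau,-\log|a|\}.\tag{4.3}$$

The left-hand side equals $\tau$ if $a=0$, and it equals $-\log|a|$ if $a\notin\Omega$. From $1/\rho(x,a)\le1+1/|x-a|$ we also have $\langle1/\rho(\cdot,a)\rangle\le1+2/r$.

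Let $S\ne T$ be any two blocks, and consider the interpolant

$$f=\sum_{i\in S}B_T(z_i)\,\frac{B_{S-i}}{B_{S-i}(z_i)}.$$

By Lemma 4.3, each coefficient $B_T(z_i)/B_{S-i}(z_i)$ has modulus at most $2p$. The function $(B_T-f)/B_S$ is analytic on $\overline{\mathbb D}$, and by the maximum principle its modulus is at most $1+2p^2$. Thus

$$\Big|\frac{B_T(x)}{B_S(x)}\Big|\le1+2p^2+2p\sum_{i\in S}\frac1{\rho(x,z_i)},\qquad\text{and so}\qquad\big\langle|B_T/B_S|\big\rangle\le\frac{9p^2}r.$$

Write $Y(I)=\langle-\log|B_I|\rangle$. By concavity of the logarithm, $Y(S)\le Y(T)+\log(9p^2/r)$, and this also holds for $T=S$. In (4.3), use the bound $\tau$ for the $d$ points nearest to $0$ and the other bound for the rest. This gives $Y([m])\le d\tau+d\log L$. Averaging over the $d$ blocks $T$, we find

$$Y(S)\le\log L+\tau+\log(9p^2/r)\qquad\text{for every block }S.\tag{4.4}$$

Now let $S$ be the block containing $j$. By the definition of $r$, at most $d$ indices $i$ have $z_i\in\Omega$. There are two cases.

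- If $j$ is the only such index in $S$, then $-\log\delta_j(S)=Y(S)-\tau$.
- Otherwise the other $d-1$ blocks share at most $d-2$ such indices, so some block $T\ne S$ has none. Then $Y(T)=-\log|B_T(0)|$, and Lemma 4.3 gives $-\log\delta_j(S)\le\log(2p)+Y(T)$.

In both cases (4.4) yields $1/\delta_j(S)\le18\sqrt e\,p^3L/r^2\le30p^3L/r^2$. ∎

Theorems 3.1 and 4.4 establish (1.1). For distinct poles we can restate the result in terms of the fully parallel algorithm.

**Corollary 4.5.** *Let the poles be distinct, and let $\kappa_1$ be the value of $\kappa_*$ when all $m$ poles are used in a single iteration. With $d$ iterations,*

$$\frac{\rho_{\min}}5\Big(\frac{\kappa_1}{25\gamma m}\Big)^{1/d}\le\kappa_*\le\kappa(\mathcal S_{\rm ex})\le50\,\gamma\,p^2\,(5\kappa_1)^{1/d}.$$

*Proof.* Put $L_1=\max_j1/\delta_j([m])$. For a single block, (2.5) reads $L_1/5\le\kappa_1\le25\gamma mL_1$. The lower bound follows from Theorem 3.1 and $L^d\ge\rho_{\min}^{d-1}L_1$. The upper bound follows from (2.5) and (4.2). ∎

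## 5. Limits of pole ordering

In this section we construct three examples, each of which restricts how far the results of section 4 can be improved.

### 5.1. A family of test problems

Let $h_1\ge\dots\ge h_m\ge0$ be integers, and let $s$ be an integer with $2^s\ge4m$. We take $E=[-2,2]$ and

$$N=sm(h_1+1),\qquad A=T_N,\qquad b=e_1,\qquad z_j=\frac{j\,2^{-sh_j}}{4m},\qquad\xi_j=z_j+z_j^{-1}.\tag{5.1}$$

Then $0<z_1<\dots<z_m\le1/4$, so the poles are real and distinct. Define the *load* of a block and of an ordering by

$$\ell(S)=\sum_{j\in S}h_j-\max_{j\in S}h_j,\qquad\ell(\mathcal S)=\max_k\ell(S_k).$$

**Lemma 5.1.** *For the problem (5.1) we have $\gamma\le2$, and every ordering satisfies*

$$\tfrac15\,2^{s\ell(\mathcal S)}\le\kappa(\mathcal S)\le50\,p\,(4m)^{p-1}\,2^{s\ell(\mathcal S)}.$$

*Proof.* Put $z_0=0$. For $0\le i<j\le m$ we have

$$\frac{2^{-sh_j}}{4m}\le z_j-z_i\le\rho(z_i,z_j)\le z_j\le2^{-sh_j}.\tag{5.2}$$

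Hence $\delta_0\ge2^{-N}$ in Proposition 2.5(ii). That proposition applies because $z_m^N\le4^{-N}$ and $2^N\ge(4m)^m\ge5(m+1)$, and so $\gamma\le2$.

For $j\in S$ we have $\sum_{i\in S-j}\min\{h_i,h_j\}\le\ell(S)$, with equality when $h_j$ is maximal in $S$. By (5.2),

$$2^{s\ell(\mathcal S)}\le1/\delta(\mathcal S)\le(4m)^{p-1}2^{s\ell(\mathcal S)},$$

and (2.5) completes the proof. ∎

On this family, ordering poles is a scheduling problem with $d$ machines. The next example is modeled on the worst case of Graham's list scheduling [6], where the same constant $2-1/d$ occurs.

### 5.2. Sharpness for the cyclic ordering

**Theorem 5.2.** *Let $p>d\ge2$. There is a sequence of problems with $A=T_N$, $b=e_1$, distinct real poles, and $\gamma\le2$, along which*

$$\kappa_*\to\infty\qquad\text{and}\qquad\frac{\log\kappa(\mathcal S_{\rm cyc})}{\log\kappa_*}\to2-\frac1d.$$

*Proof.* In (5.1), let the first $d+1$ numbers $h_j$ equal $d$, the next $d(d-1)$ equal $1$, and the rest equal $0$. The first cyclic block contains two entries $d$ and $d-1$ ones. Each of the other cyclic blocks contains one entry $d$ and $d-1$ ones. Thus $\ell(\mathcal S_{\rm cyc})=2d-1$.

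Every ordering places two entries $d$ in one block, and so has load at least $d$. This value is attained by giving one block two entries $d$, giving every other block one entry $d$ and $d$ ones, and filling up with zeros. Lemma 5.1 now shows that, as $s\to\infty$,

$$\log_2\kappa_*=sd+O(1),\qquad\log_2\kappa(\mathcal S_{\rm cyc})=s(2d-1)+O(1).\qquad∎$$

*Remark 5.3 (maximizing distances).* In this example the cyclic ordering maximizes the smallest distance within a block, whether measured by $|\xi_i-\xi_j|$ or by $\rho(z_i,z_j)$. Indeed, every ordering puts two of any $d+1$ consecutive poles into the same block. An ordering that is optimal for the distance criterion suggested in [3, section 4.2] can therefore lose the full exponent $2-1/d$.

### 5.3. Hardness of approximation

**Theorem 5.4.** *Fix $0<\omega<1$. Consider the problems with $p=4$, $A=T_N$, $b=e_1$, distinct rational poles $\xi_j>2$, and $\gamma\le2$ for $E=[-2,2]$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in $N$ and the bit length of the poles always finds an ordering with*

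$$\kappa(\mathcal S)\le2^{N^\omega}\kappa_*.$$

*Proof.* An instance of 3-Partition consists of positive integers $a_1,\dots,a_{3d}\le H$ with sum $dH$. The question is whether they can be split into triples of sum $H$. This problem is NP-complete even when the numbers are written in unary [4].

Put $m=4d$, and let the $h_j$ consist of $d$ copies of $H+1$ followed by the $a_i$ in nonincreasing order. A solution of the instance gives an ordering of load $H$, by adding one copy of $H+1$ to each triple. Conversely, if $\ell(\mathcal S)\le H$, then no block contains two copies of $H+1$, so each contains exactly one. The remaining triples have sums at most $H$, and hence form a solution.

Let $n=m(H+2)$ and $s=n^c$, where $c\ge2$ is a fixed integer with $(c+1)\omega\le c-1$. Then $N=n^{c+1}$, and the problem (5.1) can be written down in polynomial time. Since $n\ge3m\ge12$, we have $N^\omega\le s/2$ and $2^{s/2}>1000(4m)^3$.

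Suppose that the instance is solvable. By Lemma 5.1, every ordering with $\ell(\mathcal S)\ge H+1$ satisfies

$$\frac{\kappa(\mathcal S)}{\kappa_*}\ge\frac{2^{s(H+1)}/5}{200(4m)^3\,2^{sH}}>2^{s/2}\ge2^{N^\omega}.$$

An algorithm as in the statement would thus return an ordering of load at most $H$ exactly when the instance is solvable. ∎

The poles in these examples range over many orders of magnitude, and $r$ is exponentially small. This is unavoidable, because (1.1) gives a polynomial approximation factor whenever $\gamma$ and $1/r$ are polynomially bounded.

### 5.4. The influence of the starting vector

The factor $\gamma$ cannot be removed from Theorem 4.4, even by using a different rule that knows $A$.

**Proposition 5.5.** *Let $d=p=2$ and $C>0$. There are a real symmetric matrix $A\in\mathbb R^{6,6}$ and four distinct nonreal poles with the following property. For every ordering $\mathcal S$ there is a vector $b$ such that $\kappa(\mathcal S)\ge C$ and $\kappa_*\le2$.*

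*Proof.* Fix distinct $\lambda_1,\dots,\lambda_4\in(-2,2)$. Let $A=\operatorname{diag}(-2,2,\lambda_1,\dots,\lambda_4)$ and $\xi_j=\lambda_j+\mathrm i\varepsilon$. There are finitely many orderings, so it suffices to treat each of them in the limit $\varepsilon\to0^+$. After relabeling, the blocks of $\mathcal S$ are $(\{1,2\},\{3,4\})$. Take

$$b=(1,\ 1,\ \varepsilon^{4/3},\ \varepsilon^{4/3},\ \varepsilon^{2/3},\ \varepsilon^{2/3})^T.$$

Let $y_j$ be the linear combination of $b$ and $(A-\xi_j)^{-1}b$ whose first two entries are $0$ and $1$. With $c_j=\mathrm i(4-\lambda_j^2)/4\neq0$, direct computation gives

$$y_j=\begin{cases}e_2+c_j\varepsilon^{1/3}e_{j+2}+O(\varepsilon^{2/3}),&j=1,2,\\[2pt] e_2+c_j\varepsilon^{-1/3}e_{j+2}+O(\varepsilon^{2/3}),&j=3,4.\end{cases}$$

The components of $y_1$ and $y_2$ orthogonal to $b$ both tend to $(e_2-e_1)/2$. Hence $\kappa(\mathcal S)\to\infty$ by Lemma 2.1.

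Now consider the ordering $(\{1,3\},\{2,4\})$. The columns of $U_1$ have the limiting directions $e_2-e_1$ and $e_5$, and $\mathcal Q(\{1,3\})$ tends to $\operatorname{span}\{e_1,e_2,e_5\}$. Projecting $\varepsilon^{-1/3}(y_2-y_1)$ and $\varepsilon^{1/3}y_4$ onto its orthogonal complement shows that the columns of $U_2$ have the limiting directions $c_2e_4-c_1e_3$ and $e_6$. Both pairs are orthogonal, so $\kappa_*\to1$. ∎

## 6. Summary and future work

For finite poles outside the numerical range, Theorem 3.1 limits what any ordering and any continuation strategy can achieve in the parallel rational Arnoldi algorithm. With locally optimal continuation pairs, Algorithm 4.1 reaches this limit up to a factor $O(\gamma p^4r^{-2})$. When the mapped poles lie on a circle or line, the cyclic ordering reaches it up to a factor $O(\gamma p\,r^{-(1-1/d)})$. The resulting exponent $2-1/d$ is sharp for $p>d$, and a polynomial approximation factor for all pole sets cannot be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$.

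Several questions remain. We do not know whether the exponent $3$ in Theorem 4.4 is sharp, or whether an efficient method can achieve an exponent arbitrarily close to $1$ when $\gamma$ is bounded. Our upper bounds assume exact locally optimal continuation pairs, and we have not analyzed the inexact predictions used in [3] or rounding errors. Finally, poles inside the numerical range, which are typical for eigenvalue problems, are not covered by our analysis.
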